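# Exact discrete optimality conditions for the new Lagrangian approach to optimal control, without a rank hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Konopik, Leyendecker, Maslovskaya, Ober-Blöbaum and Sato Martín de Almagro proved that the stationarity conditions of their exact discrete objective function are equivalent to the continuous necessary conditions, provided that two boundary matrices have full rank or that two of the equations are replaced. We remove both provisos, for second-order systems whose control is uniquely determined by stationarity and satisfies the strengthened Legendre condition. If the first and last steps contain no conjugate point, as is the case for short steps, every critical point has the state, the control and the interior nodal costates of a continuous extremal. This restriction is sharp. If no step contains a conjugate point, the discrete Hessian also gives the index and nullity of the second variation. The authors' conjecture that small-time local controllability implies the rank hypothesis is shown to be false. For analytic control affine systems with quadratic running cost, it holds after almost every linear perturbation of the terminal cost. For short steps, the rank hypothesis is also removed for Galerkin and Runge–Kutta discrete Lagrangians with positive weights.

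**Keywords:** *optimal control, discrete mechanics, variational integrators, conjugate points, abnormal extremals, controllability.*

**Mathematics Subject Classification:** 49K15, 49M25, 65P10, 93B05.

## 1 Introduction

The optimal control of a mechanical system is a variational problem built on top of a second-order equation. It is natural to ask that a discretisation retain this structure, so that the discrete optimality conditions are the stationarity conditions of a single function.

Leyendecker et al. [10] showed that, for control affine systems with quadratic running cost, the state and adjoint equations are the Euler–Lagrange equations of a regular Lagrangian in the position $q$ and the costate $\lambda$. This was extended to general second-order systems in [8]. Konopik et al. [7] then applied discrete mechanics [11] and obtained an exact discrete objective function $\tilde{\mathcal J}^e_d$. Discretisations for force-controlled Euler–Lagrange equations followed in [9].

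The boundary velocities $v_0^-$ and $v_N^+$ in $\tilde{\mathcal J}_d^e$ are themselves derivatives of the discrete Lagrangian. Its stationarity conditions therefore contain terms without a continuous counterpart. The main theorem of [7], Theorem 2.8, proves equivalence with the continuous conditions under either of two hypotheses:

- **H1.** The matrices $D_{\lambda_0}v_0^-$ and $D_{\lambda_N}v_N^+$ have full rank.
- **H2.** The equations obtained by varying $\lambda_0$ and $\lambda_N$ are replaced by the continuous transversality conditions for these costates.

Remark 2.9 of [7] conjectures that H1 follows from small-time local controllability along the optimal trajectory. It also asserts that the correct solution is obtained without either hypothesis, up to the boundary costates. The argument given for that assertion is incomplete, as Remark 2.7 below explains. To our knowledge, neither question has been resolved since. The purpose of this work is to resolve both, and to extend the equivalence to second-order conditions.

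The relation between direct and indirect discretisations has been studied extensively [5, 6, 13]. In those works the controls are independent unknowns, whereas here they are parametrised by the costates. Our tools come from the classical theory of the second variation [3], including Morse's broken Jacobi fields [12]. A different discretisation of the Morse index, through Maslov indices, is given in [2]. The proof of our genericity result adapts Agrachev's maximal rank argument [1], which Barilari and Boarotto [4] carried over to control affine problems.

In Section 2 we describe the critical points of $\tilde{\mathcal J}_d^e$ whose first and last steps are free of conjugate points, show that this restriction is sharp, and compute the inertia of the Hessian. Section 3 characterises H1 and settles the conjecture. Section 4 treats approximate discrete Lagrangians with positive weights. Finally, Section 5 applies the results to the orbital transfer of [7].

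## 2 Necessary conditions for optimality without a rank hypothesis

### 2.1 Continuous setting

The objective function of [7] is written in coordinates, so we take the configuration space $\mathcal Q$ to be open in $\mathbb R^n$. With controls in $\mathbb R^m$, consider

$$
\min\ \phi(q(T),\dot q(T))+\int_0^T C(q,\dot q,u)\,dt,\qquad \ddot q=F(q,\dot q,u),\quad q(0)=q^0,\quad \dot q(0)=\dot q^0. \tag{1}
$$

The data are of class $C^2$, so that the matrices in H1 are defined. Put $\mathcal H(q,v,\lambda,u)=\lambda^\top F(q,v,u)-C(q,v,u)$, and write partial derivatives as subscripts. Throughout the paper we assume:

**(R)** For each $(q,v,\lambda)$, the equation $\mathcal H_u=0$ has exactly one solution $u=U(q,v,\lambda)$, and $R=-\mathcal H_{uu}$ is positive definite there.

This covers the problems of [7], for which

$$
F=f(q,v)+\rho(q)u,\qquad C=\tfrac12u^\top \mathrm g(q)u,\qquad \rho \text{ injective},\quad \mathrm g>0. \tag{2}
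$$

The control-dependent Lagrangian of [8, 10] is $\tilde{\mathcal L}^{\mathcal E}=\dot\lambda^\top\dot q+\mathcal H$. Substituting $u=U$ gives the control-independent Lagrangian $\tilde{\mathcal L}$, whose Euler–Lagrange equations are

$$
\ddot q=F,\qquad \dot\lambda=p-\mathcal H_v,\qquad \dot p=\mathcal H_q,\qquad \mathcal H_u=0. \tag{3}
$$

Here $p$ is the momentum of $q$, while the momentum of $\lambda$ is $\dot q$. We call a solution $y=(q,\lambda)$ of (3) an *arc*. An *extremal* is a triple $(y,\mu,\nu)$, with $y$ an arc on $[0,T]$, such that

$$
q(0)=q^0,\quad \dot q(0)=\dot q^0,\quad p(0)=-\mu,\quad \lambda(0)=\nu,\quad p(T)=\phi_q,\quad \lambda(T)=-\phi_v. \tag{4}
$$

Equations (3)–(4) are the continuous necessary conditions for (1).

Along an arc on $[a,b]$, let $A=F_q$, $B=F_v$, $G=F_u$ and $W=-D^2_{(q,v,u)}\mathcal H$. Write $z=(x,\dot x,w)$ for a perturbation of $(q,\dot q,u)$, and $(\eta,\sigma)$ for a perturbation of $(\lambda,p)$. The linearisation of (3) is

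$$
\ddot x=Ax+B\dot x+Gw, \tag{5a}
$$

$$
\dot\eta=\sigma-B^\top\eta+(Wz)_v,\qquad \dot\sigma=A^\top\eta-(Wz)_q, \tag{5b}
$$

$$
G^\top\eta=(Wz)_u, \tag{5c}
$$

where the subscripts on $Wz$ denote its blocks. A *variation* is a solution $z$ of (5a) with $w\in L^2$. A *Jacobi field* is a solution of all three equations; it is determined by $(x,\eta)$.

Set $I(z,z')=\int_a^b z^\top Wz'\,dt$ and $I(z)=I(z,z)$. If (5b) holds and $z'$ is a variation, differentiating $\eta^\top\dot x'-\sigma^\top x'$ gives

$$
I(z,z')=\big[\eta^\top\dot x'-\sigma^\top x'\big]_a^b+\int_a^b\big((Wz)_u-G^\top\eta\big)^\top w'\,dt. \tag{6}
$$

The last integral vanishes for a Jacobi field.

**Definition 2.1.** A time $t\in(a,b]$ is *conjugate* to $a$ if some non-zero Jacobi field has $(x,\eta)=0$ at both $a$ and $t$. The arc is *regular* if $b$ is not conjugate to $a$. It is *disconjugate* if no $t\in(a,b]$ is conjugate to $a$.

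These are the usual conjugate points of $\tilde{\mathcal L}$. If $(x,\eta)(a)=0$, then

$$
(x,\eta)(t)=(t-a)\big(D+o(1)\big)(\dot x,\sigma)(a),
$$

where $D$ is block triangular with identity blocks on the diagonal. Thus arcs in a compact subset of phase space are disconjugate once they are short enough. This is the regime in which [7] defines the exact discrete Lagrangian.

**Definition 2.2.** An *abnormal costate* along $(q,u)$ is a curve $\eta$ such that, for some $\sigma$,

$$
\dot\eta=\sigma-B^\top\eta,\qquad \dot\sigma=A^\top\eta,\qquad G^\top\eta=0. \tag{7}
$$

Equivalently, it is a Jacobi field with $z=0$.

**Lemma 2.3.** *Let $(q,\lambda)$ be an arc with control $u$ and momentum $p$. Then $(q,\lambda+\eta)$ is an arc with control $u$ if and only if $\eta$ is an abnormal costate. In that case its momentum is $p+\sigma$.*

*Proof.* For fixed $(q,u)$, the last three equations of (3) are affine in $(\lambda,p)$, and (7) is their homogeneous part. ∎

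We need Jacobi's condition for variations with free end velocities. The corresponding spaces are not nested as the interval grows, so we give a proof.

**Lemma 2.4.** *Along a disconjugate arc, $I(z)>0$ for every non-zero variation with $x(a)=x(b)=0$.*

*Proof.* Let $\mathcal X$ be the Hilbert space of variations with $x(a)=0$, with coordinates $(\dot x(a),w)\in\mathbb R^n\times L^2$. For $t\in(a,b]$ put

$$
I_t(z)=\int_a^t z^\top Wz+\int_t^b w^\top Rw,\qquad E_tz=x(t).
$$

The map $z\mapsto(x,\dot x)$ is compact from $\mathcal X$ to $C^0$, and each term of $I_t-\int_a^b w^\top Rw$ contains a factor $x$ or $\dot x$. Hence the operator $\hat I_t$ representing $I_t$ is coercive plus compact, and it is norm-continuous in $t$. The map $E_t$ is also norm-continuous in $t$.

Suppose that $z\in\ker E_t$ and $c\in\mathbb R^n$ satisfy $I_t(z,z')+c^\top E_tz'=0$ for all $z'\in\mathcal X$. Solve (5b) on $[a,t]$ with $\eta(t)=0$ and $\sigma(t)=c$. By (6),

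$$
0=-\eta(a)^\top\dot x'(a)+\int_a^t\big((Wz)_u-G^\top\eta\big)^\top w'+\int_t^b w^\top Rw'
$$

for all $z'$. So $\eta(a)=0$, equation (5c) holds on $[a,t]$, and $w=0$ on $[t,b]$. Since $t$ is not conjugate to $a$, we get $z=0$ and $c=0$.

It follows that $E_t$ is onto and that $I_t$ is non-degenerate on $\ker E_t$. The orthogonal projection $P_t$ onto $\ker E_t$ is therefore norm-continuous. The self-adjoint operator

$$
S_t=P_t\hat I_tP_t+\mathrm{Id}-P_t
$$

is injective and is coercive plus compact, so it is invertible. Thus $\min\operatorname{spec}S_t$ is continuous and never zero on $(a,b]$.

Finally, let $\tau=t-a$ be small. For $z\in\ker E_t$ we have $\|x\|\le\tau\|\dot x\|$ and $\|\dot x\|\le\tau\|\ddot x\|$ in $L^2(a,t)$. Equation (5a) then gives $\|x\|+\|\dot x\|=O(\tau)\|w\|$. Therefore

$$
\int_a^t z^\top Wz\ \ge\ \kappa\|w\|^2_{L^2(a,t)} \tag{8}
$$

for some $\kappa>0$. So $\min\operatorname{spec}S_t$ is positive near $a$, and hence at $b$. ∎

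The same argument proves (8) on short intervals for variations with $x(a)=\dot x(a)=0$.

### 2.2 Exact discrete setting

Near a regular arc, arcs are parametrised by their end points. Their action is the exact discrete Lagrangian $\tilde{\mathcal L}_d^e$, and the first variation formula [11] reads

$$
d\tilde{\mathcal L}_d^e=\big[p^\top\delta q+\dot q^\top\delta\lambda\big]_a^b. \tag{9}
$$

In particular, $\tilde{\mathcal L}_d^e$ is of class $C^2$.

Fix a grid $0=t_0<\dots<t_N=T$. A *broken arc* is a continuous curve $y$ that is a regular arc on each step. Let $y_d=(y_0,\dots,y_N)$ be its nodal values, and let $\mathcal S(y_d)$ be the sum of the exact discrete Lagrangians of the steps. By (9), the end velocities are $v_0^-=-\mathcal S_{\lambda_0}$ and $v_N^+=\mathcal S_{\lambda_N}$. The objective function of [7, Definition 2.6] is

$$
\tilde{\mathcal J}_d^e=\phi(q_N,v_N^+)+\mu^\top(q_0-q^0)+\nu^\top(v_0^--\dot q^0)+\lambda_N^\top v_N^+-\lambda_0^\top v_0^--\mathcal S(y_d). \tag{10}
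$$

Given $(y,\mu,\nu)$, set

$$
\xi_0=\nu-\lambda_0,\qquad \xi_N=-\phi_v(q_N,v_N^+)-\lambda_N.
$$

Both H1 and H2 serve to force $\xi_0=\xi_N=0$. We instead propagate these two vectors along the arc. The *defect field* is the unique piecewise Jacobi field with $\eta(0)=\xi_0$, $\eta(T)=\xi_N$, and all other nodal values of $x$ and $\eta$ equal to zero. It vanishes outside the first and last steps.

**Lemma 2.5.** *In terms of the defect field,*

$$
\begin{aligned}
d\tilde{\mathcal J}_d^e={}&\phi_q^\top\delta q_N+\mu^\top\delta q_0+(v_N^+)^\top\delta\lambda_N-(v_0^-)^\top\delta\lambda_0+(q_0-q^0)^\top\delta\mu+(v_0^--\dot q^0)^\top\delta\nu\\
&-\sum_{k=0}^{N-1}\big[(p+\sigma)^\top\delta q+(\dot q+\dot x)^\top\delta\lambda\big]_{t_k}^{t_{k+1}}.
\end{aligned} \tag{11}
$$

*Proof.* The terms of $d\tilde{\mathcal J}_d^e$ that contain variations of the end velocities are

$$
\xi_0^\top\delta v_0^--\xi_N^\top\delta v_N^+=-D^2\mathcal S(\xi,\delta y_d),
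$$

where $\xi$ collects the nodal values of the defect field. Since $D^2\mathcal S$ is symmetric, we may compute this by differentiating (9) in the direction $\xi$. The result is $-\sum_k[\sigma^\top\delta q+\dot x^\top\delta\lambda]_{t_k}^{t_{k+1}}$. The remaining terms follow directly from (9) and (10). ∎

Let $\mathcal G$ be the space of continuous curves $\eta$ on $[0,T]$ that are abnormal costates on each step and vanish at $t_1,\dots,t_{N-1}$. By regularity, they vanish outside the first and last steps. Our main result is the following

**Theorem 2.6.** *Let $y=(q,\lambda)$ be a broken arc whose first and last steps are disconjugate. Then $(y_d,\mu,\nu)$ is a critical point of $\tilde{\mathcal J}_d^e$ if and only if there is $\eta\in\mathcal G$ such that $((q,\lambda+\eta),\mu,\nu)$ is an extremal. This $\eta$ is unique.*

*In particular, at a critical point the state and control on all of $[0,T]$, the multipliers $\mu,\nu$ and the costates $\lambda_1,\dots,\lambda_{N-1}$ are those of an extremal. Replacing $\lambda_0$ by $\nu$ and $\lambda_N$ by $-\phi_v$ gives the nodal values of that extremal.*

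*Proof.* Suppose that (11) vanishes. The coefficients of $\delta\lambda_0$ and $\delta\lambda_N$ give $\dot x(0)=\dot x(T)=0$. Moreover, $x$ vanishes at every node and $\eta$ at every interior node. So (6) gives, on each step,

$$
I(z)=\big[\eta^\top\dot x-\sigma^\top x\big]_{t_k}^{t_{k+1}}=0.
$$

By Lemma 2.4, $z=0$ on the first and last steps, and therefore everywhere. Thus $\eta\in\mathcal G$.

By Lemma 2.3, $(q,\lambda+\eta)$ is an arc on each step, with the same control and with momentum $p+\sigma$. The coefficients of $\delta y_k$ for $0<k<N$ say that $\dot q$ and $p+\sigma$ are continuous. Hence $(q,\lambda+\eta)$ is an arc on $[0,T]$. The coefficients of $\delta\mu$, $\delta\nu$, $\delta q_0$ and $\delta q_N$ give four of the conditions (4). The other two hold by the definition of $\xi_0$ and $\xi_N$.

Conversely, let $\eta\in\mathcal G$ be as in the statement. By (4), the piecewise Jacobi field $(0,\eta)$ has the nodal values of the defect field, so the two coincide. This proves uniqueness. Lemma 2.3 and (4) then show that every coefficient in (11) vanishes. This direction uses only the regularity of the steps. ∎

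**Remark 2.7.** The argument of [7, Remark 2.17] identifies the control-dependent optimality conditions with those of (10) after deleting the equations for $\delta\lambda_0$ and $\delta\lambda_N$. These equations cannot be deleted. For $\ddot q=u$, $C=u^2/2$, $\phi=0$ and zero initial data, the remaining system is linear, homogeneous and underdetermined, whereas the only extremal is zero and $\mathcal G=\{0\}$. The proof above starts from precisely these two equations.

The range of step sizes in Theorem 2.6 is optimal, by the following

**Proposition 2.8.** *For every $\varepsilon>0$ there are a scalar polynomial problem of the form (2) and a critical point of $\tilde{\mathcal J}_d^e$, with $N=2$, whose state and control belong to no extremal. Both steps are regular and shorter than $1+\varepsilon$ times the first conjugate time.*

*Proof.* Let $\omega>1/\varepsilon$ and take

$$
F=-1+\tfrac12\omega^2q^2-\tfrac12(\omega^2-1)v^2+u,\qquad C=\tfrac12u^2,\qquad q^0=\dot q^0=0.
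$$

Then $q=0$, $\lambda=u=1$, $p=0$ is an arc. Along it, (5) becomes

$$
\eta=w=\ddot x,\qquad \sigma=\dot\eta-(\omega^2-1)\dot x,\qquad (\partial_t^2+1)(\partial_t^2-\omega^2)x=0.
$$

The fields with $x(0)=\eta(0)=0$ are spanned by $\sin t$ and $\sinh\omega t$. Hence the conjugate times are the positive multiples of $\pi$.

Choose $h\in(\pi,3\pi/2)$ with $\omega\tan h=\tanh\omega h$. Then $h-\pi<\tan h<\varepsilon$. Take the grid $\{0,h,T\}$ with $T=2h$, and the Jacobi field

$$
x(t)=\frac1{1+\omega^2}\left(\frac{\sinh\omega(h-t)}{\sinh\omega h}-\frac{\sin(h-t)}{\sin h}\right).
$$

At the three nodes, $x$ vanishes and $\eta$ takes the values $1,0,-1$. By the choice of $h$, $\dot x(0)=\dot x(T)=0$.

Set $\phi(q,v)=\sigma(T)q$, $\nu=2$ and $\mu=-\sigma(0)$. Then $(x,\eta)$ is the defect field, and all coefficients of (11) vanish. But every extremal satisfies $u(T)=\lambda(T)=-\phi_v=0$, while here $u\equiv1$. ∎

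### 2.3 Second-order conditions

The second variation of (1) at an extremal is the quadratic form

$$
\mathcal I(z)=D^2\phi\,[(x(T),\dot x(T))]^2+\int_0^Tz^\top Wz\,dt
$$

on variations with $x(0)=\dot x(0)=0$. Its index $\operatorname{ind}\mathcal I$ is the largest dimension of a negative definite subspace, and its nullity $\operatorname{nul}\mathcal I$ is the dimension of its kernel. Both can be read from the discrete problem.

**Theorem 2.9.** *Let the data be $C^3$, and let $(y,\mu,\nu)$ be an extremal that is disconjugate on every step. Then the Hessian of $\tilde{\mathcal J}_d^e$ at $(y_d,\mu,\nu)$ has exactly*

$$
n(N+1)+\operatorname{ind}\mathcal I
$$

*negative eigenvalues, and its kernel has dimension $\operatorname{nul}\mathcal I+\dim\mathcal G$.*

*Proof.* Let $\mathcal V$ be the space of piecewise variations with $x$ continuous, and extend $\mathcal I$ to $\mathcal V$ by the same formula. Define $K:\mathcal V\to\mathbb R^{n(N+1)}$ by

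$$
Kz=\Big(x(0),\ \dot x(0),\ \big(\dot x(t_k+)-\dot x(t_k-)\big)_{0<k<N}\Big).
$$

This map is onto, and its kernel is the domain of the second variation. On $\mathcal V\times\mathbb R^{n(N+1)}$ consider

$$
\mathcal B(z,\zeta)=\mathcal I(z)+2\zeta^\top Kz.
$$

Write $z=z_0+K^\dagger e$, with $z_0\in\ker K$ and $K^\dagger$ a right inverse of $K$. After shifting $\zeta$ by a linear function of $(z_0,e)$, the form becomes $\mathcal I(z_0)+2\zeta^\top e$. Thus $\mathcal B$ has index $n(N+1)+\operatorname{ind}\mathcal I$ and nullity $\operatorname{nul}\mathcal I$.

Let $\Psi$ send $(\delta y_d,\delta\mu,\delta\nu)$ to $(z,\zeta)$, where $z$ belongs to the piecewise Jacobi field with nodal values $\delta y_k=(x_k,\eta_k)$, and $\zeta=(\delta\mu,\delta\nu,\eta_1,\dots,\eta_{N-1})$. Then $\ker\Psi\cong\mathcal G$.

At an extremal $\xi_0=\xi_N=0$, so second derivatives of $v_0^-$ and $v_N^+$ do not enter the Hessian of (10). That Hessian is

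$$
D^2\phi\,[(x(T),\dot x(T))]^2+2\delta\mu^\top x(0)+2(\delta\nu-\eta_0)^\top\dot x(0)+2\eta_N^\top\dot x(T)-\sum_k\big[\sigma^\top x+\eta^\top\dot x\big]_{t_k}^{t_{k+1}}.
$$

By (6), $-[\sigma^\top x+\eta^\top\dot x]=I(z)-2[\eta^\top\dot x]$ on each step. Summing shows that the Hessian equals $\mathcal B\circ\Psi$.

It remains to find a $\mathcal B$-orthogonal complement of $\operatorname{im}\Psi$ on which $\mathcal B$ is positive definite. Let $\mathcal V_0\subset\mathcal V$ consist of the elements with $x(t_k)=0$ for all $k$. Let $\mathcal Z\subset\mathcal V_0$ consist of those that also satisfy $\dot x(0)=\dot x(T)=0$. By Lemma 2.4, $I$, integrated over $[0,T]$, is an inner product on $\mathcal V_0$. So $\mathcal B$ is positive definite on $\mathcal Z\times\{0\}$.

For $(z,\zeta)\in\operatorname{im}\Psi$ and $z'\in\mathcal Z$, equation (6) gives

$$
\mathcal B\big((z,\zeta),(z',0)\big)=\sum_k\big[\eta^\top\dot x'\big]_{t_k}^{t_{k+1}}+\sum_{0<k<N}\eta_k^\top\big(\dot x'(t_k+)-\dot x'(t_k-)\big)=0.
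$$

The two subspaces are therefore orthogonal, and by positivity they intersect trivially.

Modulo $\operatorname{im}\Psi$, every vector lies in $\mathcal V_0\times\{0\}$. The piecewise Jacobi fields whose only non-zero nodal values are $\eta_0$ and $\eta_N$ give a finite-dimensional subspace of $\mathcal V_0$, with $\zeta=0$. For these fields,

$$
I(z,z')=\eta_N^\top\dot x'(T)-\eta_0^\top\dot x'(0),\qquad z'\in\mathcal V_0.
$$

Their $I$-orthogonal complement in $\mathcal V_0$ is thus $\mathcal Z$. So $\operatorname{im}\Psi$ and $\mathcal Z\times\{0\}$ span the whole space. ∎

## 3 The rank hypothesis and controllability

### 3.1 Characterisation of H1

Let $N\ge2$, and put $M_0=-D_{\lambda_0}v_0^-$ and $M_N=D_{\lambda_N}v_N^+$. These matrices are diagonal blocks of $D^2\mathcal S$, so they are symmetric.

**Proposition 3.1.** *Along a broken arc with disconjugate first and last steps, $M_0$ and $M_N$ are positive semi-definite, and*

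$$
\begin{aligned}
\operatorname{rank}M_0&=\dim\{x(t_1): z\text{ a variation on }[0,t_1],\ x(0)=\dot x(0)=0\},\\
\operatorname{rank}M_N&=\dim\{x(t_{N-1}): z\text{ a variation on }[t_{N-1},T],\ x(T)=\dot x(T)=0\}.
\end{aligned}
$$

*Moreover, $\dim\mathcal G=2n-\operatorname{rank}M_0-\operatorname{rank}M_N$. In particular, H1 holds if and only if $\mathcal G=\{0\}$.*

*Proof.* Given $\xi\in\mathbb R^n$, take the Jacobi field on $[0,t_1]$ with $\eta(0)=\xi$ and $x(0)=x(t_1)=\eta(t_1)=0$. By (6),

$$
\xi^\top M_0\xi=-\xi^\top\dot x(0)=I(z).
$$

By Lemma 2.4, this is non-negative and vanishes exactly when $z=0$. Hence $\ker M_0$ is isomorphic to the space of abnormal costates on $[0,t_1]$ with $\eta(t_1)=0$.

Now solve the first two equations of (7) with $\eta(t_1)=0$ and $\sigma(t_1)=c$. For variations with $x'(0)=\dot x'(0)=0$, equation (6) with $z=0$ gives

$$
-c^\top x'(t_1)=\int_0^{t_1}\eta^\top Gw'\,dt.
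$$

So $\eta$ is abnormal exactly when $c$ annihilates all such $x'(t_1)$. This proves the first rank formula. The last step is treated in the same way, with its ends exchanged. Finally, $\mathcal G$ is the direct sum of the two spaces of abnormal costates just found. ∎

Thus H1 says that the linearised system can reach every *position* across each end step. It imposes nothing on the velocity reached.

**Remark 3.2.** If H1 fails at an extremal, then $(q,\lambda-\eta)$ gives a critical point with the same $\mu,\nu$ for every small $\eta\in\mathcal G$. For $\eta\neq0$ this point violates (4). The correction by $\mathcal G$ in Theorem 2.6 is therefore needed exactly when H1 fails.

### 3.2 The controllability conjecture

We use a strong form of *small-time local controllability* along a trajectory with control $\bar u$. For each $t$, each small $\tau>0$ and each $\delta>0$, every state sufficiently near $(q,\dot q)(t)$ must be steerable in time $\tau$ to every state sufficiently near $(q,\dot q)(t+\tau)$, with $\|u-\bar u\|_\infty<\delta$.

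**Proposition 3.3.** *Let $q=(r,s)\in\mathbb R^2$, and consider*

$$
\ddot r=-1+u,\qquad \ddot s=r^3,\qquad C=\tfrac12u^2,\qquad \phi=\tfrac12|q|^2+\tfrac12|v-(1,0)|^2,
$$

*with zero initial data. There is a unique optimal trajectory. It has no conjugate points, and the system is small-time locally controllable along it. Nevertheless, H1 fails on every grid.*

*Proof.* Since $\dot r(T)=\int_0^T(u-1)\,dt$, the cost equals

$$
\tfrac12|q(T)|^2+\tfrac12|\dot q(T)|^2+\tfrac12\int_0^T(u-1)^2dt+\tfrac12(T+1).
$$

The unique minimiser is $u\equiv1$, $q\equiv0$, with costate $\lambda\equiv(1,0)$. The Jacobi equations are $\ddot\eta=0$ and $\ddot x=\operatorname{diag}(1,0)\eta$. There are no conjugate points. For an end step of length $h$, the corresponding matrix $M_0$ or $M_N$ is $\frac h3\operatorname{diag}(1,0)$.

To prove controllability, fix $\tau>0$ and two states. Choose a smooth function $\chi$ on $[0,\tau]$ that has the required end values of $(r,\dot r)$, depends linearly on them, and vanishes on the middle third. Choose smooth $\psi_1,\psi_2\ge0$, supported in disjoint subintervals of the middle third, with $\int\psi_i^3=1$. Set

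$$
r=\chi+\alpha_1^{1/3}\psi_1+\alpha_2^{1/3}\psi_2,\qquad u=1+\ddot r.
$$

Then $r^3=\chi^3+\alpha_1\psi_1^3+\alpha_2\psi_2^3$. The end conditions on $(s,\dot s)$ prescribe $\int r^3dt$ and $\int t\,r^3dt$. This is an invertible linear system for $(\alpha_1,\alpha_2)$, because $\psi_1^3$ and $\psi_2^3$ have different barycentres. As both states tend to zero, $u\to1$ uniformly. ∎

**Remark 3.4.** Controllability is not necessary for H1 either. The system $\ddot r=u$, $\ddot s=\dot r$ conserves $\dot s-r$. Its abnormal costates are the constants $(0,c)$, so $\mathcal G=\{0\}$ and H1 holds for short steps.

For analytic systems, the failure in Proposition 3.3 is exceptional. Call the system *strongly accessible* from $(q^0,\dot q^0)$ if there is a constant $M$ such that, for all small $\varepsilon>0$, the states reachable at time $\varepsilon$ with $|u|\le M$ have non-empty interior. This follows from small-time local controllability along any arc issuing from that state.

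**Theorem 3.5.** *Consider a problem of the form (2), with $f,\rho,\mathrm g$ real analytic, that is strongly accessible from $(q^0,\dot q^0)$. There is a non-zero polynomial $P$ on $\mathbb R^{2n}$ with the following properties.*

1. *An arc issuing from $(q^0,\dot q^0)$ with $P(\lambda(0),p(0))\ne0$ has no non-zero abnormal costate on any subinterval. Hence it satisfies H1 on every grid with regular steps and disconjugate end steps.*
2. *Given $T$ and $\phi$, for almost every $e\in\mathbb R^{2n}$, all extremals for the terminal cost $\phi(q,v)+e^\top(q,v)$ satisfy $P(\lambda(0),p(0))\ne0$.*

*Proof.* **Step 1: a rank test.** Parametrise the arcs issuing from $(q^0,\dot q^0)$ by $\ell=(\lambda(0),p(0))$, and let $u_\ell$ be their controls. As in [14], put

$$
\mathbf A=\begin{pmatrix}0&\mathrm{Id}\\A&B\end{pmatrix},\qquad \mathbf G_0=\begin{pmatrix}0\\G\end{pmatrix},\qquad \mathbf G_{j+1}=\dot{\mathbf G}_j-\mathbf A\mathbf G_j.
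$$

For $\psi=(-\sigma,\eta)$, the first two equations of (7) read $\dot\psi=-\mathbf A^\top\psi$. The $j$-th derivative of $\eta^\top G$ is then $\psi^\top\mathbf G_j$.

Let $r(\ell)$ be the rank of $(\mathbf G_0(0),\mathbf G_1(0),\dots)$. By analyticity, the abnormal costates on any subinterval form a space of dimension $2n-r(\ell)$. The vector field (3) and the matrices $A,B,G$ are polynomial in $(\lambda,p)$, so each $\mathbf G_j(0)$ is polynomial in $\ell$. Part 1 therefore follows once we show that $\max r(\ell)=2n$: take for $P$ a minor of order $2n$ that is not identically zero.

**Step 2: bounded multipliers.** Suppose that $\max r(\ell)=r(\bar\ell)=r<2n$, and let $\bar u=u_{\bar\ell}$. Fix a small $\tau>0$. For $u\in L^2(0,\tau)$ near $\bar u$, let

$$
E(u)=(q,\dot q)(\tau),\qquad c(u)=\int_0^\tau C\,dt.
$$

For control affine systems, the map $u\mapsto(q,\dot q)$ is smooth from $L^2$ to $C^0$ and takes weakly convergent sequences to uniformly convergent ones, see [15]. Hence $E$ and $c$ are smooth, $E$ is weakly sequentially continuous, and $c$ is weakly sequentially lower semi-continuous.

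Call $u$ *stationary* if $Dc(u)=\psi^\top DE(u)$ for some $\psi\in\mathbb R^{2n}$. This equation says exactly that $u$ is the control of an arc with $(-p(\tau),\lambda(\tau))=\psi$. By (6), $\operatorname{rank}DE(u_\ell)=r(\ell)\le r$.

Let $\bar\psi$ correspond to $\bar\ell$, and put $\Gamma=c-\bar\psi^\top E$. Then $D\Gamma(\bar u)=0$, and $D^2\Gamma(\bar u)$ is the form $I$ on variations with $x(0)=\dot x(0)=0$. It is coercive by (8), since $\tau$ is small. We can therefore choose $\kappa>0$ and a closed ball $\mathbb B$ of radius $\delta$ about $\bar u$ on which:

- $\Gamma(u)\ge\Gamma(\bar u)+\kappa\|u-\bar u\|^2$;
- the states stay in a compact set, and $Dc$ is bounded;
- the $r$-th largest singular value of $DE$ is bounded away from zero.

At a stationary $u\in\mathbb B$, the rank of $DE(u)$ is exactly $r$. Its multiplier $\psi$ of least norm is therefore bounded independently of $u$. The costate equations are affine, with coefficients bounded in $L^1$. By Gronwall's inequality, the corresponding arcs stay in one compact subset of phase space.

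Let $\mathcal C$ be the compact set of all $\ell$ whose arcs stay in that subset on $[0,\tau]$. The smooth map $\ell\mapsto E(u_\ell)$ has rank at most $r<2n$. By Sard's theorem, it sends $\mathcal C$ to a compact null set $\mathcal N$. This set contains $E(u)$ for every stationary $u\in\mathbb B$.

**Step 3: contradiction.** Let $u\in\mathbb B$ satisfy $\Gamma(u)<\Gamma(\bar u)+\kappa\delta^2$. By weak compactness, $\Gamma+j|E-E(u)|^2$ has a minimiser $u_j$ on $\mathbb B$. Comparison with $u$ gives

$$
\kappa\|u_j-\bar u\|^2+j|E(u_j)-E(u)|^2<\kappa\delta^2.
$$

So $u_j$ is interior, hence stationary, and $E(u_j)\to E(u)$ as $j\to\infty$. Thus $E$ maps a whole $L^2$-neighbourhood of $\bar u$ into $\mathcal N$.

For small $\varepsilon$, this neighbourhood contains all controls that are bounded by $M$ on $[0,\varepsilon]$ and equal to $\bar u$ afterwards. Their states at time $\varepsilon$ contain an open set. The flow of $\bar u$ carries it to a non-empty open subset of $\mathcal N$, which is impossible. This proves part 1.

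**Step 4: terminal costs.** By (4), the arc $\ell$ gives an extremal for the perturbed cost exactly when

$$
e=\big(p(T)-\phi_q,\ -\lambda(T)-\phi_v\big).
$$

The right-hand side is a $C^1$ function of $\ell$ from an open subset of $\mathbb R^{2n}$ to $\mathbb R^{2n}$. It maps the null set $\{P=0\}$ to a null set, which proves part 2. ∎

If $\phi$ is a positive definite quadratic penalty on the distance to a target state, as in [7, Section 6], part 2 says that the conjecture holds for almost every target.

## 4 Optimality conditions for approximate integration schemes

H1 often fails for approximate discrete Lagrangians, and [7] imposes H2 in that case. We now show that, for positive weights and short steps, H2 only selects a representative among critical points with the same states and controls.

Fix nodes $c_i$ and weights $b_i>0$, $1\le i\le r$, together with matrices $a,d\in\mathbb R^{r\times s}$, where $d$ is injective and $s=0$ is allowed. For internal parameters $\theta_j=(\theta_j^q,\theta_j^\lambda)\in\mathbb R^{2n}$, define the stages

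$$
Y_i=(Q_i,\Lambda_i)=(1-c_i)y_0+c_iy_1+h\sum_ja_{ij}\theta_j,\qquad \dot Y_i=\frac{y_1-y_0}h+\sum_jd_{ij}\theta_j,
$$

and the action

$$
S=h\sum_ib_i\,\tilde{\mathcal L}^{\mathcal E}(Y_i,\dot Y_i,u_i). \tag{12}
$$

A *step* is a solution of the stage equations $S_\theta=0$, $S_u=0$. Its momenta are $(p^-,v^-)=-S_{y_0}$ and $(p^+,v^+)=S_{y_1}$. Where the stage equations are non-degenerate, the critical value of $S$ is a discrete Lagrangian $\tilde{\mathcal L}_d$ with these momenta. Inserting it in (10) defines $\tilde{\mathcal J}_d$.

This class contains:

- the low-order family of [7], with $s=0$, $c=(1-\gamma,\gamma)$ and $b=(\alpha,1-\alpha)$, zero weights being omitted;
- Galerkin Lagrangians of degree $s+1$ with positive quadrature weights and at least $s+1$ distinct nodes;
- variational Runge–Kutta Lagrangians [11] with positive weights, for which the columns of $d$ are a basis of $b^\perp$.

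A chain of $N$ steps *solves the H2 scheme* if the momenta match at the interior nodes and (4) holds with the discrete momenta. For the low-order family, these are the equations solved in [7].

**Theorem 4.1.** *For each compact $\mathcal K\subset\mathcal Q\times\mathbb R^{2n}$ there is $h_0>0$ such that the following holds for $h\le h_0$. The stage equations are non-degenerate at every step with all $(Q_i,\dot Q_i,\Lambda_i)\in\mathcal K$. A chain of such steps, with multipliers $\mu,\nu$, is critical for $\tilde{\mathcal J}_d$ if and only if it can be turned into a solution of the H2 scheme by changing only $\lambda_0$, $\lambda_N$ and the parameters $\theta^\lambda$ of the first and last steps.*

*If $s=0$, no restriction on $h$ or on the stages is needed.*

*Proof.* Put $Z=(q_0,q_1,\theta^q,u)$ and $\Lambda=(\lambda_0,\lambda_1,\theta^\lambda)$. The action is affine in $\Lambda$:

$$
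S=\Lambda^\top\Phi(Z)-h\sum_ib_iC(Q_i,\dot Q_i,u_i),\qquad \Phi=(-v^-,v^+,\Phi^\circ).
$$

Its Hessian in $Z$ is $-I_h$, where $I_h(z,z')=h\sum_ib_iz_i^\top W_iz_i'$ and $z_i=(X_i,\dot X_i,w_i)$ is the variation of $(Q_i,\dot Q_i,u_i)$.

Call a variation $z=(0,0,\vartheta,w)$ of $Z$ *interior*; then $X=ha\vartheta$ and $\dot X=d\vartheta$. For interior $z$ and a variation $\eta$ of $\Lambda$, the linearised stage equations are

$$
D\Phi^\circ z=0,\qquad I_h(z,z')=\eta^\top D\Phi\,z'\quad\text{for all interior }z'. \tag{13}
$$

Taking $z'=z$ gives the counterpart of (6):

$$
I_h(z,z)=\eta_1^\top\delta v^+-\eta_0^\top\delta v^-. \tag{14}
$$

For any interior $z$ we also have

$$
\vartheta^\top D\Phi^\circ z=h\sum_ib_i\Big(|\dot X_i|^2+X_i^\top\big(A_iX_i+B_i\dot X_i+G_iw_i\big)\Big). \tag{15}
$$

The sum $\sum_ib_i|\dot X_i|^2$ is positive definite in $\vartheta$, while $|X|=O(h)|\vartheta|$. For small $h$, the vanishing of (15) therefore implies $|\vartheta|=O(h)|w|$, uniformly on $\mathcal K$. Since $b_i>0$ and $R_i>0$, it follows that

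$$
I_h(z,z)>0\quad\text{for all interior }z\neq0\text{ with }D\Phi^\circ z=0. \tag{16}
$$

For $s=0$, (16) holds for every $h$, because $X=\dot X=0$.

To prove non-degeneracy, suppose that (13) holds with $\eta=(0,0,\vartheta')$. Then (14) and (16) give $z=0$. Testing (13) with $z'=(0,0,\vartheta',0)$ shows that (15) vanishes for $z'$. Hence $\vartheta'=0$.

Lemma 2.5 uses only the symmetry of $D^2\mathcal S$. It therefore holds for $\tilde{\mathcal J}_d$, with $\sigma$ and $\dot x$ read as the derivatives of the discrete momenta in the direction $\xi$. On each step, this direction determines a solution $(z,\eta)$ of (13), which is zero except on the end steps.

At a critical point, the derivatives of $v_0^-$ and $v_N^+$ in the direction $\xi$ vanish. So (14) vanishes on every step, and (16) gives $z=0$. Since $S$ is affine in $\Lambda$, equation (13) now says that $(Z,\Lambda+\eta)$ is again a step. Its momenta are $(p^\pm+\sigma^\pm,v^\pm)$. The remaining coefficients of (11), together with the definition of $\xi$, are the equations of the H2 scheme for the corrected chain.

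Conversely, suppose that a correction $\eta$ of the stated kind exists. Subtracting the stage equations of the two chains shows that $(0,\eta)$ solves (13). Its nodal values are $\xi$, so it is the solution determined above. Every coefficient of (11) then vanishes. ∎

**Remark 4.2.** Positivity of the weights cannot simply be dropped. Take the problem of Remark 2.7, with $s=0$, $c=(0,\frac12,1)$ and $b=(-\frac12,2,-\frac12)$. Then

$$
\tilde{\mathcal L}_d=\frac{(\lambda_1-\lambda_0)(q_1-q_0)}h+\frac h2\lambda_0\lambda_1.
$$

For $N\ge2$ and every $h$, the function $\tilde{\mathcal J}_d$ is independent of $\lambda_0$. It therefore has critical points with an arbitrary first stage control $u_1=\lambda_0$. The H2 scheme forces all costates and controls to vanish.

## 5 Example – Orbital transfer with azimuthal thrust

The transfer problem of [7, Section 6] has $q=|q|(\cos\varphi,\sin\varphi)\in\mathbb R^2\setminus\{0\}$ and

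$$
\ddot q=-k\frac{q}{|q|^3}+\rho(q)u,\qquad \rho=(-\sin\varphi,\cos\varphi)^\top,\qquad C=\tfrac12u^2,
$$

with $k>0$. Here $B=0$, so an abnormal costate satisfies $\ddot\eta=A^\top\eta$ and $\rho^\top\eta=0$.

Suppose that $\eta(t_*)=0$. Differentiating $\rho^\top\eta=0$ once and twice at $t_*$ gives $\rho^\top\dot\eta=0$ and $\dot\rho^\top\dot\eta=0$. If $\dot\varphi(t_*)\ne0$, then $\rho$ and $\dot\rho$ are independent, and so $\eta\equiv0$. By Proposition 3.1, the exact discretisation with disconjugate end steps satisfies H1 whenever the angular velocities at the inner ends of these steps are non-zero.

The midpoint and semi-implicit Euler schemes used in [7] have a single stage. For them

$$
M_0=h(1-c_1)^2\rho(Q_1)\rho(Q_1)^\top,
$$

which has rank at most one, so H1 always fails. Theorem 4.1 applies with $s=0$. For every step size, the critical points of the unmodified objective function have exactly the states and stage controls of the solutions of the H2 scheme.

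## 6 Conclusion and future work

Under (R), and with disconjugate end steps, the exact discrete objective function determines continuous extremals without H1 or H2. The only ambiguity is the space $\mathcal G$ of abnormal costates on those steps, and H1 is the statement that this space is trivial. Just beyond the first conjugate point, spurious critical points can occur. Small-time local controllability does not imply H1, although for analytic problems of the form (2) it does so for almost every linear perturbation of the terminal cost.

Two extensions remain open here. Control constraints make $\tilde{\mathcal L}$ non-smooth, so Lemma 2.5 would need a replacement. It would also be useful to know which schemes with negative weights, such as high-order composition methods, still satisfy the conclusion of Theorem 4.1.

## References

[1] A. Agrachev. Any sub-Riemannian metric has points of smoothness. *Dokl. Math.* 79 (2009). arXiv:0808.4059.

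[2] A. Agrachev, S. Baranzini, I. Beschastnyi. Index theorems for graph-parametrized optimal control problems. *Nonlinearity* 36 (2023). arXiv:2201.09719.

[3] A. Agrachev, Yu. Sachkov. *Control Theory from the Geometric Viewpoint*. Springer, 2004.

[4] D. Barilari, F. Boarotto. On the set of points of smoothness for the value function of affine optimal control problems. *SIAM J. Control Optim.* 56 (2018). arXiv:1610.07556.

[5] C. M. Campos, S. Ober-Blöbaum, E. Trélat. High order variational integrators in the optimal control of mechanical systems. *Discrete Contin. Dyn. Syst.* 35 (2015). arXiv:1502.00325.

[6] W. W. Hager. Runge–Kutta methods in optimal control and the transformed adjoint system. *Numer. Math.* 87 (2000).

[7] M. Konopik, S. Leyendecker, S. Maslovskaya, S. Ober-Blöbaum, R. T. Sato Martín de Almagro. Variational integrators for a new Lagrangian approach to control affine systems with a quadratic Lagrange term. arXiv:2502.04742; published in *J. Nonlinear Sci.* 36, article 11. Statements and numbering refer to the arXiv version of February 2025.

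[8] M. Konopik, S. Leyendecker, S. Maslovskaya, S. Ober-Blöbaum, R. T. Sato Martín de Almagro. A new Lagrangian approach to optimal control of second-order systems. *Nonlinearity* 38 (2025). arXiv:2503.04466.

[9] M. Konopik, S. Leyendecker, S. Maslovskaya, S. Ober-Blöbaum, R. T. Sato Martín de Almagro. On the variational discretisation of optimal control problems for unconstrained Lagrangian dynamics. *Multibody Syst. Dyn.* (2026). doi:10.1007/s11044-025-10138-1.

[10] S. Leyendecker, S. Maslovskaya, S. Ober-Blöbaum, R. T. Sato Martín de Almagro, F. O. Szemenyei. A new Lagrangian approach to control affine systems with a quadratic Lagrange term. *J. Comput. Dyn.* 11 (2024), 336–353.

[11] J. E. Marsden, M. West. Discrete mechanics and variational integrators. *Acta Numer.* 10 (2001).

[12] J. Milnor. *Morse Theory*. Princeton University Press, 1963.

[13] S. Ober-Blöbaum, O. Junge, J. E. Marsden. Discrete mechanics and optimal control: an analysis. *ESAIM Control Optim. Calc. Var.* 17 (2011).

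[14] L. M. Silverman, H. E. Meadows. Controllability and observability in time-variable linear systems. *SIAM J. Control* 5 (1967).

[15] E. Trélat. Some properties of the value function and its level sets for affine control systems with quadratic cost. *J. Dynam. Control Systems* 6 (2000). arXiv:math/0607424.
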